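# THE LIMITING SPECTRAL GAP OF AN ALIGNMENT MATRIX IS LARGEST FOR THE BALL IN SUFFICIENTLY HIGH DIMENSIONS, BUT NOT IN THE PLANE

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sample $N$ points uniformly from a bounded Lipschitz domain in $\mathbb R^d$, and form the exact alignment matrix of the patches of radius $h$. As $N\to\infty$ and then $h\to0$, its smallest nonzero eigenvalue, suitably scaled, tends to the first nonzero eigenvalue of a free plate without tension. This paper asks which domain of given volume makes the limit largest. In all sufficiently high dimensions the ball is the unique maximizer, and a stability estimate holds. The same is proved for the biharmonic Neumann problem. For the alignment matrix in the plane, however, a slightly triangular convex domain beats the disk. The threshold dimension is not computed.

**Key words.** Alignment matrix, smallest nonzero eigenvalue, manifold learning, free plate, isoperimetric inequality.

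**Subject classifications.** 65F15, 15A18, 35P15.

## 1. Introduction

Given $x_1,\dots,x_N\in\mathbb R^d$, let $Z$ be the matrix with rows $(1,x_i^{\mathrm T})$, and let $Z_1,\dots,Z_s$ be submatrices formed from selected rows, called *patches*. Let $\Phi_j$ be the orthogonal projector onto the complement of $\mathsf{span}(Z_j)$, padded with zeros to size $N\times N$. Then

$$P=\sum_{j=1}^s\Phi_j \tag{1.1}$$

is the *alignment matrix* of the local tangent space alignment (LTSA) algorithm [17]. When the patches overlap enough, its null space is $\mathsf{span}(Z)$ [16]. This is how LTSA obtains global coordinates from local ones.

The smallest nonzero eigenvalue $\lambda^+_{\min}(P)$ measures how well this null space withstands errors. Li, Li and Ye [9] bounded it from below through the overlaps and discussed how to increase it. For equispaced points on a line they placed it between the orders $N^{-4}$ and $N^{-3}$. For uniform samples from a bounded Lipschitz domain $\Omega$, with round patches of about $k$ points, we shall see that

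$$\lambda^+_{\min}(P)\sim\Gamma(\Omega)\,k\,(k/N)^{4/d} \tag{1.2}$$

when first $N\to\infty$ and then $k/N\to0$. The factor $\Gamma(\Omega)$ depends only on the shape of $\Omega$. Thus the best separation available for given $N$ and $k$ is found by maximizing $\Gamma$.

Up to normalization, $\Gamma(\Omega)$ is the case $\vartheta=\vartheta_d:=-1/(d+2)$ of

$$\mu_\vartheta(\Omega)=\min_{\substack{0\ne u\in H^2(\Omega)\\ u\perp 1,x_{(1)},\dots,x_{(d)}}}\frac{\int_\Omega q_\vartheta(D^2u)}{\int_\Omega u^2},\qquad q_\vartheta(H)=|H|^2+\vartheta(\operatorname{tr}H)^2. \tag{1.3}$$

This is the first nonzero eigenvalue of a free plate with no tension and Poisson ratio $\vartheta/(1+\vartheta)$. The case $\vartheta=0$ is the biharmonic Neumann problem.

For the free membrane the ball is the maximizer, by Szegő [12] and Weinberger [15]. Chasman [4] proved the same for a free plate under positive tension; see [3] for stability and [5] for recent work on that setting. The eigenvalue in Chasman's theorem tends to zero with the tension, so the theorem says nothing about (1.3). Weinberger's method also meets an obstacle here. The relevant eigenvalue of the ball has multiplicity $(d-1)(d+2)/2$, and each trial function must satisfy $d+1$ orthogonality conditions. Moving the origin supplies only $d$ parameters. We know of no earlier solution of this problem in any dimension $d\ge2$.

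This paper shows that the answer depends on the dimension. There are absolute constants $d_0$ and $c>0$ such that, for $d\ge d_0$, $\vartheta_d\le\vartheta\le0$ and every bounded Lipschitz domain,

$$\mu_\vartheta(\Omega)\le\Big(1-\frac cd\,\mathcal A(\Omega)^2\Big)\mu_\vartheta(B). \tag{1.4}$$

Here $B$ is a ball of the same volume, and $\mathcal A(\Omega)$ is the minimum of $|\Omega\triangle B|/|\Omega|$ over such balls. No convexity or symmetry is assumed. For $d=2$ and $\vartheta=\vartheta_2$, on the other hand, arbitrarily small smooth deformations of the disk increase $\Gamma$. We do not compute $d_0$. Dimensions $3\le d<d_0$ and the planar case $\vartheta=0$ are left open.

Section 2 justifies (1.2), and Section 3 studies the ball. The plane is treated in Section 4 and high dimensions in Section 5.

**Notation.** A *domain* is a bounded connected open set with Lipschitz boundary. Always $d\ge2$ and $\vartheta_d\le\vartheta\le0$, so that $\frac2{d+2}|H|^2\le q_\vartheta(H)\le|H|^2$. The symbol $|\cdot|$ denotes volume or the Euclidean (Frobenius) norm, $x_{(j)}$ is the $j$th entry of $x$, and $B_h$ is the ball of radius $h$ about $0$. Quadratic forms act on vector-valued functions by summing over orthonormal components. We write $\mathbb E[f;G]=\mathbb E[f1_G]$. The positive constants $c,C$ may depend on $\Omega$ in Sections 2 and 4, and are absolute elsewhere.

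## 2. Alignment matrix and its limit

Ting and Jordan [13] showed that LTSA leads to an operator of fourth order. We need convergence of the eigenvalue, with its constant. The argument is standard, in the manner of [14] for the first limit and [1] for the second.

Let $x_1,\dots,x_N$ be independent and uniform in a domain $\Omega$. For $1\le j\le N$, let the $j$th patch consist of the points with $|x_i-x_j|<h$. Put $k=N|B_h|/|\Omega|$.

**THEOREM 2.1.** *For each small $h$ the inner limit below exists almost surely, and*

$$\lim_{h\to0}\lim_{N\to\infty}\frac{\lambda^+_{\min}(P)}{k(k/N)^{4/d}}=\Gamma(\Omega):=\frac{\mu_{\vartheta_d}(\Omega)}{2(d+2)(d+4)}\Big(\frac{|\Omega|}{|B_1|}\Big)^{4/d}.$$

*Proof.* For $u\in L^2(\Omega)$, let $a_y$ be its best affine approximation on $\Omega\cap(y+B_h)$, and let $r_y$ be the $L^2$ norm of the error. Set

$$\mathcal E_h(u)=\frac{2(d+2)(d+4)}{h^4|B_h|}\int_\Omega r_y^2\,dy .$$

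Let $\mu^h$ be the infimum of $\mathcal E_h$ over unit vectors orthogonal to the affine functions. We first show that $\mu^h\to\mu_{\vartheta_d}(\Omega)$.

The variance of $\frac12x^{\mathrm T}Hx$ on $B_h$ is $h^4q_{\vartheta_d}(H)/[2(d+2)(d+4)]$. Hence $\mathcal E_h(u)\to\int_\Omega q_{\vartheta_d}(D^2u)$ for $u\in C^\infty(\overline\Omega)$. By density, $\limsup\mu^h\le\mu_{\vartheta_d}(\Omega)$.

For the converse, let $\psi_h$ be the probability density proportional to $(h^2-|x|^2)_+^2$. Its second derivatives are quadratic polynomials on $B_h$. So if $y+B_h\subset\Omega$, then $D^2(u*\psi_h)(y)$ is the Hessian of the best quadratic approximation to $u$ on that ball. For $\Omega'\Subset\Omega$ and small $h$, this gives

$$\mathcal E_h(u)\ge\int_{\Omega'}q_{\vartheta_d}\big(D^2(u*\psi_h)\big).$$

By lower semicontinuity, it suffices to show that unit vectors $u_h$, with $\mathcal E_h(u_h)$ bounded and $h\to0$, have a subsequence converging in $L^2(\Omega)$.

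Take a smooth $\zeta\ge0$ supported in $B_{1/4}$ with $\zeta(0)>0$, and put

$$v_h(x)=\frac{\int_\Omega\zeta((x-y)/h)\,a_y(x)\,dy}{\int_\Omega\zeta((x-y)/h)\,dy}.$$

The denominator is comparable to $h^d$, so $\|u_h-v_h\|^2\le Ch^4$. If $y,y'\in\Omega$ are within $h/4$ of $x\in\Omega$, their patches share a ball of radius $ch$. Therefore, at $x$,

$$|a_y-a_{y'}|+h|\nabla(a_y-a_{y'})|\le Ch^{-d/2}(r_y+r_{y'}).$$

Subtract $a_{y'}$ from $v_h$, differentiate twice, and average over $y'$ to get $\|D^2v_h\|^2\le C\mathcal E_h(u_h)$. Rellich's theorem gives the subsequence.

Now fix $h$. We have $P/N=\operatorname{diag}(D_N(x_i))-N^{-1}[K_N(x_i,x_j)]$, where $D_N(x)$ is the fraction of patches containing $x$ and $K_N$ is the average of the local regression kernels. By the uniform law of large numbers for balls, $D_N$ and $K_N$ converge uniformly to continuous functions $D\ge ch^d$ and $K$. The operator $D-K$ has Rayleigh quotient $|\Omega|^{-1}\int r_y^2\,dy/\int u^2$.

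For $\lambda<\min D$, its eigenvalues below $\lambda$ are equal in number to the eigenvalues above $1$ of $(D-\lambda)^{-1/2}K(D-\lambda)^{-1/2}$. The same holds for the sampled matrices. The spectra of the normalized sample matrices of a bounded symmetric kernel converge almost surely to that of the integral operator [8]. So the eigenvalues of $P/N$ below $\min D$ converge to those of $D-K$. The first $d+1$ are zero. The next tends to $|B_h|h^4\mu^h/[2(d+2)(d+4)|\Omega|]$, which lies in $(0,\min D)$ for small $h$. ∎

## 3. The ball

On $B_1$, problem (1.3) separates by spherical harmonics. Write $u=R(r)Y$, where $Y$ has degree $n$ and mean square one on the sphere. Let $\kappa_n$ be the lowest nonzero eigenvalue in degree $n$. Put

$$D_n^-R=R'+(n+d-2)R/r,\qquad D_n^+R=R'-nR/r,$$

$$a_n=\frac n{2n+d-2}\quad(a_0=0),\qquad b_n=1-a_n.$$

The gradient of $u$ has orthogonal parts of degrees $n-1$ and $n+1$, with spherical mean squares $a_n(D_n^-R)^2$ and $b_n(D_n^+R)^2$. Applying this twice, for $n\ge1$ the spherical mean of $q_\vartheta(D^2u)$ is

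$$e=w_-\alpha^2+(w_0+\vartheta)\beta^2+w_+\gamma^2, \tag{3.1}$$

where $w_-=a_na_{n-1}$, $w_0=a_nb_{n-1}+b_na_{n+1}$ and $w_+=b_nb_{n+1}$. Here $\alpha=D^-_{n-1}D^-_nR$, $\gamma=D^+_{n+1}D^+_nR$, and $\beta Y=\Delta u$. With $t=r^2$ and $R=r^np(t)$,

$$\beta=4r^n\big(tp''+(n+d/2)p'\big),\qquad\gamma=4r^{n+2}p''.$$

For $n=2$ we have $w_-=2/[d(d+2)]$, $w_0=5/d+O(d^{-2})$ and

$$\alpha=4t^2p''+4(d+2)tp'+d(d+2)p .$$

**LEMMA 3.1.**

1. *$\kappa_2\le2(d+2)(d+4)<\kappa_n$ for $n=1$ and for $n\ge3$.*
2. *$\kappa_0\ge34.4$ if $d=2$, and $\kappa_0\ge2d^2+11d-14$ if $d\ge5$.*

*Proof.* The choice $p=1$ gives the bound on $\kappa_2$. For the lower bounds we may take $\vartheta=\vartheta_d$.

Let $n\ge3$. Then $w_0\ge a_n\ge2/(d+2)$, so $e$ is at least half the mean of $|D^2u|^2$. The Neumann eigenvalues of $-\Delta$ in degree $j\ge1$ are at least $j(j+d)$. Indeed, the positive profile $f=r^je^{-jr^2/2}$ has $f'(1)=0$, and $-\Delta$ multiplies it by $j(2j+d)-j^2r^2\ge j(j+d)$. Apply this bound to $\nabla u$ and then to $u$. It gives $\kappa_n\ge3(d+2)(d+3)$.

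For $n=0,1$ we use the spectral gap of the Jacobi polynomials. For the density proportional to $t^{b-1}$ on $[0,1]$, it says that

$$\operatorname{Var}p\le\mathbb E[t(1-t)p'^2]/(b+1). \tag{3.2}$$

If $n=1$, minimizing (3.1) over $p''$ gives $e\ge8(d+2)\frac{d-1}{d+1}\,tp'^2$. Then (3.2), with $b=d/2+1$, yields $\kappa_1\ge16(d+2)(d+4)\frac{d-1}{d+1}$.

If $n=0$, put $a=2p'$. Then

$$(d+2)\,q_{\vartheta_d}(D^2u)=2da^2+8taa'+4(d+1)t^2a'^2,\qquad \operatorname{Var}p\le\frac{\mathbb E[t(1-t)a^2]}{2(d+2)} .$$

For a polynomial $v$ with $v(1)=0$, add $\int_0^1(t^{d/2}va^2)'dt=0$ to the energy and complete the square in $a'$. We find that $\kappa_0\ge M$ whenever

$$2d+\tfrac d2v+tv'-\tfrac M2t(1-t)\ge\frac{(4+v)^2}{4(d+1)}\quad\text{on }[0,1].$$

For $d=2$, take $M=34.4$ and $v=4t(2.4-1.4t)-4$. The condition becomes $2t+0.4t^2\ge\frac43t^2(2.4-1.4t)^2$. It holds because $t(2.4-1.4t)^2<1.5$.

For $d\ge5$, take $M=2d^2+11d-14$ and $v=(2d-1)t(1-t)$. With $y=1-t$, the left side is $1+4y+(2d-5)y^2$. The right side is at most $4/(d+1)+4y+dy^2$. ∎

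**LEMMA 3.2.** *For large $d$, uniformly in $\vartheta$, we have $\mu_\vartheta(B_1)=\kappa_2=(2+o(1))d^2$. The corresponding profile $R=tp(t)$ can be normalized so that $p(1)=1$. Then $p\ge1/2$ on $[0,1]$ and $\|p\|_{C^3[0,1]}\le C$.*

*Proof.* The trial function $p=1-\frac25(t-1)$ in (3.1) gives

$$\kappa_2\le2(d+2)(d+4)-\tfrac{16}5d+O(1),$$

since $\operatorname{Var}t=O(d^{-2})$. By Lemma 3.1, $\mu_\vartheta(B_1)=\kappa_2$ for large $d$.

The eigenfunction satisfies $(1+\vartheta)\Delta^2u=\kappa_2u$, and $\partial_r^2u+\vartheta\Delta u=0$ at $r=1$. With $p=\sum c_jt^j$, these equations read

$$16(1+\vartheta)(j+1)(j+2)(j+2+\tfrac d2)(j+3+\tfrac d2)\,c_{j+2}=\kappa_2c_j,$$

$$2p+10p'+4p''+\vartheta\big(4p''+2(d+4)p'\big)=0\quad\text{at }t=1.$$

Normalize temporarily by $c_0^2+c_1^2=1$. Every sequence $d\to\infty$ has a subsequence on which $\kappa_2/(4d^2)\to b\ge0$, $-d\vartheta\to\tau\in[0,1]$, and $p$ converges locally uniformly to a nonzero entire function. The limit satisfies

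$$p''=bp,\qquad(2+4b)p(1)+(10-2\tau)p'(1)=0.$$

Thus $p(1)\ne0$ and $p'(1)/p(1)<0$. It follows that $p/p(1)\ge1$ on $[0,1]$, which proves the bounds on $p$. Finally, $t\to1$ in probability on $B_1$, so (3.1) gives $\kappa_2/d^2\to2$. ∎

## 4. The case of two dimensions

Here $\vartheta=\vartheta_2=-1/4$. In the coordinate $z=\sqrt t\,e^{i\theta}$,

$$\tfrac14q_\vartheta(D^2u)=|u_{zz}|^2+|u_{z\bar z}|^2+|u_{\bar z\bar z}|^2. \tag{4.1}$$

Let $\Omega_\varepsilon=\{t<1+\varepsilon\cos3\theta\}$. It has area $\pi$, and it is smooth and convex for small $\varepsilon$.

**THEOREM 4.1.** *For all sufficiently small $\varepsilon\ne0$,*

$$\Gamma(\Omega_\varepsilon)>\Gamma(B_1)=0.7132\ldots$$

*Proof.* Put $m=\kappa_2/4$. Let $w(u,\phi)$ be the Hermitian density associated with (4.1), minus $mu\bar\phi$. Set $F_\varepsilon(u,\phi)=\pi^{-1}\int_{\Omega_\varepsilon}w(u,\phi)$.

*The disk.* For $n\ge0$ let $\phi_j=z^{j+n}\bar z^j$. The series $u=\sum c_j\phi_j$ solves $3u_{zz\bar z\bar z}=mu$ exactly when

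$$3(j+n)(j+n-1)j(j-1)\,c_j=mc_{j-2}\qquad(j\ge2). \tag{4.2}$$

Termwise integration and (4.2) give

$$\begin{aligned}f(u)&:=F_0(u,\phi_0)=\sum_j(j+n)\big[n(n-1)-3j(j-1)\big]c_j,\\ g(u)&:=F_0(u,\phi_1-\phi_0)=\sum_j\big[3j^2+(3n-2)j+n(n-1)\big]c_j .\end{aligned}$$

By Green's formula, $F_0(u,\phi)$ depends only on the boundary values of $\phi$ and $\partial_r\phi$. So $u$ is an eigenfunction exactly when $f(u)=g(u)=0$. Negative $n$ are obtained by conjugation.

Let $E$ and $O$ be the solutions with $(c_0,c_1)=(1,0)$ and $(0,1)$. For $n=2$,

$$f(E)g(O)-f(O)g(E)=24-\tfrac{44}{15}m+0.01521164\,m^2-1.50443\cdot10^{-5}m^3+\cdots.$$

On $[0,8.6]$ the displayed cubic is decreasing and is within $3\cdot10^{-5}$ of the full series. Evaluating it gives $8.5584<m<8.5585$. By Lemma 3.1, $\mu_\vartheta(B_1)=4m$. Its eigenspace is spanned by one function $U$ with $n=2$ and its conjugate.

The numbers below come from summing (4.2) through $j=7$. Later terms change the table by less than $10^{-5}$. All values have error less than $10^{-3}$ for $m$ in the stated interval.

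| $\lvert n\rvert$ | $f(E)$ | $f(O)$ | $g(E)$ | $g(O)$ |
|---|---|---|---|---|
| 1 | −4.7919 | −2.9209 | 3.4760 | 5.2038 |
| 2 | 1.9048 | 4.0653 | 4.6775 | 9.9826 |
| 5 | 103.3121 | 120.1305 | 21.9833 | 36.7323 |

Take $U=E-(g(E)/g(O))O$. At $z=1$,

$$U=0.6401,\quad U_{zz}=0.4190,\quad U_{z\bar z}=-0.6005,\quad U_{\bar z\bar z}=0.1815.$$

The function $W(t)=w(U,U)$ is radial, and $W'(1)=-4.574$.

*The corrector.* Let $\ell(\phi)$ be the mean of $2\cos3\theta\;w(U,\phi)$ over the unit circle. It vanishes on every angular mode except $n=-1$ and $n=5$. On these modes,

$$\ell(z^i\bar z^j)=\big[i(i-1)U_{zz}+ijU_{z\bar z}+j(j-1)U_{\bar z\bar z}-mU\big]_{z=1}.$$

The three second derivatives sum to $g(U)=0$. Hence $\ell(\phi)$ also depends only on the boundary values of $\phi$ and $\partial_r\phi$.

In each of the two modes, let $V_n$ be the solution of (4.2) with $f(V_n)=\ell(\phi_0)$ and $g(V_n)=\ell(\phi_1-\phi_0)$. The table shows that it exists. Then $F_0(V_n,\phi)=\ell(\phi)$ throughout that mode. Solving the two $2\times2$ systems gives the following values.

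| $n$ | $\ell(\phi_0)$ | $\ell(\phi_1-\phi_0)$ | $c_0$ | $c_1$ | $\ell(V_n)$ |
|---|---|---|---|---|---|
| −1 | −5.4780 | −0.8380 | 2.0938 | −1.5597 | −4.736 |
| 5 | 2.9019 | 0.5870 | 0.03126 | −0.00273 | 0.085 |

Put $u_\varepsilon=U-\frac\varepsilon2(V_{-1}+V_5)$. Expanding the upper limit $1+\varepsilon\cos3\theta$ of the integral in $t$, we obtain $F_\varepsilon(u_\varepsilon,\phi)=O(\varepsilon^2)$ for each smooth $\phi$. We also obtain

$$F_\varepsilon(u_\varepsilon,u_\varepsilon)=\frac{\varepsilon^2}4\big[W'(1)-\ell(V_{-1})-\ell(V_5)\big]+O(\varepsilon^3). \tag{4.3}$$

The bracket lies in $(0.07,0.085)$.

*The eigenvalue.* Since $u_\varepsilon$ solves the differential equation in the whole plane, $F_\varepsilon(u_\varepsilon,\phi)$ is a boundary integral against $\phi$ and its normal derivative. Its coefficients are smooth in $(\varepsilon,\theta)$. They are $O(\varepsilon^2)$, because the Cauchy data of a smooth $\phi$ are arbitrary. Thus

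$$|F_\varepsilon(u_\varepsilon,\phi)|\le C\varepsilon^2\|\phi\|_{H^2(\Omega_\varepsilon)}. \tag{4.4}$$

The function $u_\varepsilon$ belongs to the class $u(e^{2\pi i/3}z)=e^{4\pi i/3}u(z)$. On the disk, $m$ is a simple eigenvalue of (4.1) in this class. Eigenvalues vary continuously with $\varepsilon$, so this class and its conjugate contain the two eigenvalues near $m$. Both equal $\mu_\vartheta(\Omega_\varepsilon)/4$, and the rest of the spectrum stays away from $m$.

Expand $u_\varepsilon$ in eigenfunctions. By (4.4), its component orthogonal to this eigenspace has $H^2$ norm $O(\varepsilon^2)$. Hence

$$\mu_\vartheta(\Omega_\varepsilon)/4-m=\pi F_\varepsilon(u_\varepsilon,u_\varepsilon)/\|u_\varepsilon\|^2+O(\varepsilon^4),$$

which is positive by (4.3). ∎

**REMARK 4.1.** The arithmetic can be checked against translation invariance. With $\cos\theta$ in place of $\cos3\theta$, the bracket in (4.3) must vanish. The same calculation gives $\ell(V_1)=-5.367$ and $\ell(V_3)=0.793$, whose sum is indeed $W'(1)$.

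## 5. The case of many dimensions

**THEOREM 5.1.** *There are absolute constants $d_0$ and $c>0$ such that (1.4) holds for all $d\ge d_0$, all $\vartheta\in[\vartheta_d,0]$ and all domains $\Omega\subset\mathbb R^d$. In particular, for $d\ge d_0$ balls are the only maximizers of $\Gamma$.*

We shall use Weinberger's summation over trial functions, without making them orthogonal to the affine functions. For a domain competing with the ball, we show that the loss from projecting out the affine functions is of lower order in $d$ than the gain from rearrangement.

Scale so that $B=B_{\sqrt d}$ and $|\Omega|=|B|$, and put $t=|x|^2/d$. By Lemma 3.2, $\mu_*:=\mu_\vartheta(B)=2+o(1)$. Write

$$\mu=\min\{\mu_\vartheta(\Omega),\mu_*\}=(1-\delta/d)\mu_* .$$

As $\mathcal A\le2$, we may assume $\delta\le1$. Then, for large $d$,

$$\mu_0(\Omega)\ge\mu_\vartheta(\Omega)\ge1. \tag{5.1}$$

Our goal is $\mathcal A(\Omega)^2\le C\delta$.

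Let $X$ be uniform in $\Omega$. We write $\widetilde O(y)$ for a quantity bounded by $Cy\log^Cd$. An event holds *with overwhelming probability* if it fails with probability at most $e^{-c\log^2d}$.

### 5.1. Concentration

Gromov and Milman [7] derived concentration from a spectral gap of the Laplacian. Inequality (5.1) allows $d+1$ exceptional directions, so an additional argument is needed. We show that each of two nearly disconnected parts of $\Omega$ would use more than half of them.

**LEMMA 5.2.** *There is an absolute $\varepsilon_0>0$ with the following property. If $d\ge3$ and (5.1) holds, there are no $C^2$ functions $\varphi_1,\varphi_2:\mathbb R^d\to[0,1]$ with $\varphi_1\varphi_2=0$ and*

$$\mathbb E\varphi_i^2\ge e^{-d},\qquad\mathbb E\big(|\nabla\varphi_i|^2+|D^2\varphi_i|^2\big)\le\varepsilon_0\mathbb E\varphi_i^2\qquad(i=1,2).$$

*Proof.* Suppose that such functions exist. Restrict the form $\mathbb E|D^2u|^2$ to the functions vanishing where $\varphi_i=0$. The two subspaces are orthogonal for this form and in $L^2$. By (5.1), one of the restrictions has only $n\le(d+1)/2$ eigenvalues below $1$. Call its cutoff $\varphi$.

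Let $\Psi$ be a smooth map into a real Hilbert space. Projecting $\varphi\Psi$ onto these $n$ eigenfunctions gives a map with values in a subspace $\mathcal V$ of dimension at most $n$. Therefore

$$\mathbb E\big[\varphi^2\operatorname{dist}(\Psi,\mathcal V)^2\big]\le\mathbb E|D^2(\varphi\Psi)|^2. \tag{5.2}$$

We use Schoenberg's embedding [11]. For $0<a\le1$, let $\Psi_a(x)$ be the function $g\mapsto\exp(ia\langle g,x\rangle/\sqrt d)$ in $L^2$ of standard Gaussian measure. Then

$$\langle\Psi_a(x),\Psi_a(x')\rangle=e^{-a^2|x-x'|^2/2d},\qquad|\nabla\Psi_a|^2=a^2,\qquad|D^2\Psi_a|^2\le3a^4.$$

If $\varepsilon_0\le a^4$, the right side of (5.2) is at most $21a^4\mathbb E\varphi^2$. So the set

$$S_a=\{x:\operatorname{dist}(\Psi_a(x),\mathcal V_a)\le10a^2\}$$

carries at least three quarters of $\mathbb E\varphi^2$.

First take $a=1/20$. Points of $S_{1/20}$ that are $20\sqrt d$ apart have images whose projections onto $\mathcal V_{1/20}$ are more than $1/2$ apart. These projections lie in the unit ball. Hence $S_{1/20}$ is covered by at most $5^n$ balls of radius $20\sqrt d$.

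Next take $a$ small, and consider one such ball, with center $y$. On this ball, $\Psi_a$ differs from its affine Taylor polynomial at $y$ by at most $400a^2$. The derivative $D\Psi_a(y)$ is $a/\sqrt d$ times an isometry. Let

$$\mathcal W=\{v:D\Psi_a(y)v\perp\mathcal V_a\},\qquad\dim\mathcal W\ge d-n\ge d/3.$$

The difference of two points of $S_a$ in this ball has a component in $\mathcal W$ of length at most $820a\sqrt d$. A ball of radius $\sqrt d$ in any dimension $j\le d$ has volume at most $C^d$, and $|B|\ge1$. Summing over the cover, we get

$$\tfrac12e^{-d}\le\mathbb P(X\in S_{1/20}\cap S_a)\le(Ca^{1/3})^d.$$

This is false for a small absolute $a$. Take $\varepsilon_0=a^4$. ∎

**COROLLARY 5.3.** *Assume (5.1) and $d\ge3$. If $f\in C^2(\mathbb R^d)$ has $|\nabla f|\le1$ and $|D^2f|\le1$, and $M$ is a median of $f(X)$, then*

$$\mathbb P(|f(X)-M|>y)\le Ce^{-cy}+2e^{-d}.$$

*Proof.* Fix a large constant $L$. Let $\varphi_1$ be a smooth function of $f$ that falls from $1$ to $0$ over $[M,M+L]$. For $y\ge M+L$, let $\varphi_2$ rise from $0$ to $1$ over $[y,y+L]$. We can arrange that $|\nabla\varphi_i|^2+|D^2\varphi_i|^2\le\varepsilon_0/2$. Since $\mathbb E\varphi_1^2\ge1/2$, Lemma 5.2 gives

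$$\mathbb P(f\ge y+L)\le\mathbb E\varphi_2^2\le\max\{e^{-d},\tfrac12\mathbb P(f\ge y)\}.$$

Iterate, and repeat the argument for $-f$. ∎

Let $y_0$ be a vector of coordinatewise medians, and let $G$ be the closed ball of radius $d$ about $y_0$. By Corollary 5.3,

$$\eta:=\mathbb P(X\notin G)\le e^{-c\sqrt d}.$$

Translate $\Omega$ so that $\mathbb E[X;G]=0$. The same corollary shows that each unit linear functional of $X$ has a bounded median. In particular $|y_0|\le C\sqrt d$. Consequently,

$$\{t\le4\}\subset G\subset\{|x|\le2d\},\qquad\Sigma:=\mathbb E[XX^{\mathrm T};G]\preceq CI. \tag{5.3}$$

Quadratic forms concentrate as well. Let $H$ be symmetric with $|H|=1$ and eigenvalues $h_j$, and use its eigenvectors as coordinates. Take a smooth compactly supported $\psi\ge0$ that equals $y^2$ on $[-1,1]$. With $L=\log^2d$, put

$$f(x)=\sum_jh_jL^2\psi(x_{(j)}/L).$$

Then $|\nabla f|\le CL$, $|D^2f|\le C$ and $|f|\le CL^2\sqrt d$. Moreover, $f(X)=X^{\mathrm T}HX$ with overwhelming probability. So there is a number $M_H=\widetilde O(\sqrt d)$ such that, with overwhelming probability,

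$$X^{\mathrm T}HX=M_H+\widetilde O(1). \tag{5.4}$$

Taking $H=I/\sqrt d$ gives a number $t_0\ge0$ such that, with overwhelming probability,

$$t(X)=t_0+\widetilde O(d^{-1/2}). \tag{5.5}$$

### 5.2. The gain from rearrangement

Extend the function $p$ of Lemma 3.2 to $[0,\infty)$, with bounded $C^3$ norm, so that $p\ge c$ on $[0,4]$ and $p=1/t$ for $t\ge4$. Define

$$U(x)=p(t)\big(xx^{\mathrm T}-tI\big).$$

Its values are traceless symmetric matrices, and its components are eigenfunctions on $B$. Also $|U|+|D^2U|\le Cd$.

The function $W=q_\vartheta(D^2U)-\mu_*|U|^2$ is radial and has mean zero on $B$. By (3.1),

$$d^{-2}W(t)=2p(t)^2(1-t^2)+o(1),$$

uniformly on $[0,\infty)$ and in $C^1[0,4]$. Hence $W(t)-W(1)$ has the sign of $1-t$, and its modulus is at least $cd^2\min\{|t-1|,1\}$.

Let $\xi$ be the uniform probability measure on $\Omega$ minus the one on $B$. Put

$$K=d\int\min\{|t-1|,1\}\,d|\xi|,\qquad F(u)=\mathbb E\big[q_\vartheta(D^2u)-\mu|u|^2\big].$$

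Since $\mathbb EW=\int(W-W(1))\,d\xi$, we have

$$F(U)\le-cdK+Cd\delta. \tag{5.6}$$

The quantity $K$ controls both volume and angular entropy. Let $\rho$ be the density of the direction $\theta=X/|X|$ on the event $t\le2$, relative to normalized measure on the sphere. Then

$$\Big(\frac{|B\setminus\Omega|}{|B|}\Big)^2\le K,\qquad\int(\rho\log\rho-\rho+1)\,d\theta\le K,\qquad\mathbb P\big(t>\tfrac32\big)\le\frac{2K}d. \tag{5.7}$$

To see this, use $v=t^{d/2}$ on each ray, so that normalized volume is $dv\,d\theta$. We have $d(1-t)\ge2(1-v)$ for $t\le1$, and $d(t-1)\ge2\log v$ for $t\ge1$. A ray missing length $y$ inside $B$ thus contributes at least $y^2$ to $K$, which gives the first inequality. If $\rho<1$, this contribution is at least $(1-\rho)^2\ge\rho\log\rho-\rho+1$. If $\rho\ge1$, the part with $1<t\le2$ contributes at least $2\int_1^\rho\log v\,dv$. This proves the second inequality, and the third is immediate.

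**LEMMA 5.4.** *$K=\widetilde O(1)$. The eigenvalues $\sigma_j$ of $\Sigma$ are at least $e^{-\widetilde O(1)}$, and at most $CK$ of them are below $1/2$.*

*Proof.* For traceless $H$ with $|H|=1$, we have $\langle H,U\rangle=p(t)X^{\mathrm T}HX$. By (5.4), (5.5) and the bound $|U|\le Cd$, its variance is $\widetilde O(1)$. Also $0\preceq\mathbb E[p(t)XX^{\mathrm T}]\preceq CI$ by (5.3) and the bound on $\eta$. So $|\mathbb EU|^2\le Cd$.

Let $\Pi$ be the orthogonal projector in $L^2(\Omega)$ onto the affine functions. Each of the $d$ nonconstant directions contributes at most the largest of the variances above, so $\mathbb E|\Pi U|^2=\widetilde O(d)$. The definition of $\mu$ gives $F(U)+\mu\mathbb E|\Pi U|^2\ge0$. Now (5.6) yields $K=\widetilde O(1)$.

By (5.5) and (5.7), $t\le2$ with overwhelming probability. Since $t\le4d$ on $G$, we get $\operatorname{tr}\Sigma\le d+K+1$. Ellipsoids minimize the determinant of the covariance for a given volume, so

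$$\det\Sigma\ge(1-\eta)^{d+2}\big(d/(d+2)\big)^d\ge c.$$

Therefore $\sum_j(\sigma_j-1-\log\sigma_j)\le K+C$. This gives the lower bound on $\sigma_j$, and shows that at most $C(K+1)$ eigenvalues are below $1/2$.

Finally, the first inequality in (5.7) and Cauchy–Schwarz give $\sigma_j\ge d/(d+2)-CK^{1/4}$. So no eigenvalue is below $1/2$ unless $K\ge c$. ∎

### 5.3. The loss from projection

Bounding third moments by variances of quadratic forms, as above, is a device used by Eldan [6]. It gives a loss of order $d$, up to logarithms. We need a loss that is $o(d)K$, however small $K$ may be.

**LEMMA 5.5.** *Let $T$ be a traceless symmetric tensor of order $n\in\{2,3\}$ with $|T|=1$. Put $Y(\theta)=T(\sqrt d\,\theta,\dots,\sqrt d\,\theta)$. If $g$ is bounded and Lipschitz on $[0,2]$ with absolute constants, then*

$$\big|\mathbb E[g(t)Y;\,t\le2]\big|^2=\widetilde O(d^{3/4})K.$$

*Moreover, $\mathbb E\langle H,U\rangle^2=\widetilde O(1)$ for every traceless symmetric $H$ with $|H|=1$.*

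*Proof.* The function $Y$ is a spherical harmonic with $\int Y^2d\theta\le n!$. Gaussian hypercontractivity [10] says that $\|f\|_r\le(r-1)^{n/2}\|f\|_2$ for polynomials of degree $n$ and $r\ge2$. By homogeneity, the same holds for $Y$ on the sphere. Hence $\{|Y|>y\}$ has spherical measure at most $\exp(-cy^{2/n})$ for $y\ge C$.

Integrate the inequality $b\rho\le\rho\log\rho-\rho+e^b$ over this set, with $b=cy^{2/n}$. By (5.7),

$$\mathbb P(|Y|>y,\ t\le2)\le C(K+1)y^{-2/n}\qquad(y\ge C). \tag{5.8}$$

For $n=2$, compare (5.8) with (5.4). It shows that $M_H=\widetilde O(1)$ for traceless $H$. Thus $X^{\mathrm T}HX=\widetilde O(1)$ with overwhelming probability. We also have $1/2\le t\le2$ with overwhelming probability, and $|Y|\le d^{n/2}$ always. This proves the last assertion of the lemma, and gives $\mathbb EY^2=\widetilde O(1)$ for $n=2$.

For $n=3$, write $T(X,X,X)=\sum_jX_{(j)}X^{\mathrm T}T_jX$, where the $T_j$ are traceless and $\sum|T_j|^2=1$. A union bound gives $|Y|=\widetilde O(\sqrt d)$ with overwhelming probability. Taking $y=d^{3/8}$ in (5.8), we obtain

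$$\mathbb EY^2\le d^{3/4}+\widetilde O(d)\,\widetilde O(d^{-1/4})+1=\widetilde O(d^{3/4}).$$

In both cases $Y$ has spherical mean zero. Therefore

$$\mathbb E[gY;t\le2]=g(1)\int Y(\rho-1)\,d\theta+\int_{t\le2}\big(g(t)-g(1)\big)Y\,d\xi .$$

Since $(\sqrt\rho-1)^2\le\rho\log\rho-\rho+1$, Cauchy–Schwarz bounds the square of the first term by $CK(1+\mathbb EY^2)$. It bounds the square of the second by $C(K/d)(1+\mathbb EY^2)$. ∎

Write $\|u\|_G^2=\mathbb E[|u|^2;G]$. Let $\Lambda$ be the squared norm of the projection of $U$ onto the affine functions in this inner product.

**LEMMA 5.6.** *$\Lambda=\widetilde O(d^{3/4})K$.*

*Proof.* In an eigenbasis of $\Sigma$,

$$\Lambda=\frac{|\mathbb E[U;G]|^2}{1-\eta}+\sum_j\frac{|\mathbb E[UX_{(j)};G]|^2}{\sigma_j}. \tag{5.9}$$

Each term of the sum is $\widetilde O(1)$, by the last assertion of Lemma 5.5. So by Lemma 5.4, the terms with $\sigma_j<1/2$ total $\widetilde O(1)K$. The other terms total at most $2|S|^2$, where $S=\mathbb E[p(t)X\otimes X\otimes X;G]$.

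The event $t>2$ has probability at most $\min\{K/d,e^{-c\log^2d}\}$. All our integrands are polynomially bounded in $d$ on $G$. So this event contributes at most $K/d$ to the squared norm of any moment below.

Lemma 5.5 with $g=tp$ bounds the first term of (5.9) by $\widetilde O(d^{3/4})K$. With $g=t^{3/2}p$, it gives the same bound for the squared norm of the traceless part of $S$.

The rest of $S$ has squared norm $3|b|^2/(d+2)$, where $b=d\,\mathbb E[tp(t)X;G]$. Because $\mathbb E[X;G]=0$, we may replace $tp(t)$ by $tp(t)-1$, which vanishes at $t=1$. For a unit vector $e$, Cauchy–Schwarz and (5.3) give

$$\Big|\int_{t\le2}(tp(t)-1)\langle x,e\rangle\,d\xi\Big|^2\le CK/d .$$

The corresponding integral over $B$ alone vanishes by symmetry. Thus $|b|^2\le CdK$, and this part contributes at most $CK$. ∎

*Proof of Theorem 5.1.* Choose a smooth $\chi$ with bounded first and second derivatives, equal to $1$ for $|x|\le2d$ and to $0$ for $|x|\ge4d$. Let $\mathcal L=\mathsf{span}\{1,\chi x_{(1)},\dots,\chi x_{(d)}\}$.

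Each $a\in\mathcal L$ is affine on $G$. By Lemma 5.4, $|a|+|D^2a|\le e^{\widetilde O(1)}\|a\|_G$ everywhere. Recall that $\eta\le\min\{e^{-c\sqrt d},K/d\}$. For large $d$ and matrix-valued $A$ with components in $\mathcal L$, it follows that

$$F(A)\le-\tfrac\mu2\|A\|_G^2,\qquad|F(U,A)|\le\big(\mu\sqrt\Lambda+\sqrt\eta\big)\|A\|_G .$$

Here $F(\cdot,\cdot)$ is the bilinear form of $F$.

In particular, $F$ is negative definite on the $(d+1)$-dimensional space $\mathcal L$. Since $\mu\le\mu_\vartheta(\Omega)$, no larger subspace has this property. So $F$ is nonnegative on the $F$-orthogonal complement of $\mathcal L$. Choose $A$ so that every component of $U-A$ lies in that complement. By (5.6) and Lemma 5.6,

$$0\le F(U-A)\le F(U)+C(\Lambda+\eta)\le-cdK+Cd\delta+\widetilde O(d^{3/4})K .$$

For large $d$ this forces $K\le C\delta$. By (5.7), $\mathcal A(\Omega)^2\le4K\le C\delta$.

If $\mathcal A(\Omega)>0$, then $\delta>0$, so $\mu=\mu_\vartheta(\Omega)$ and (1.4) follows. If $\mathcal A(\Omega)=0$, then $\Omega$ is a ball. ∎

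## 6. Conclusions

We have studied how large the smallest nonzero eigenvalue of an exact alignment matrix can be, for uniform samples and round patches, in the iterated limit of Theorem 2.1. In all sufficiently high dimensions the best domain is the ball, whose value is $\Gamma=1-o(1)$ as $d\to\infty$. Every other domain loses at least a fraction $c\mathcal A^2/d$ of this value. The proof also settles the isoperimetric problem for the biharmonic Neumann operator in those dimensions. In the plane, the disk is not even a local maximizer of $\Gamma$.

Three questions remain.

1. Can one take $d_0=3$? The proof compares $d$ with $d^{3/4}$ times powers of $\log d$, and is not suited to small dimensions.
2. Which planar domain, if any, maximizes $\Gamma$?
3. Is the disk optimal for $\vartheta=0$? By continuity, the positivity in (4.3) persists for $\vartheta$ near $-1/4$. A proof for $\vartheta=0$ must therefore distinguish between Poisson ratios.
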